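\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bg}{\mathbf g}

\title{Connectivity and the distance of quantum LDPC codes\\ with transversal non-Clifford gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transversal gates process encoded quantum information without spreading errors. Baspin and Krishna showed that if the connectivity graph of a stabilizer code has small separators, then transversal gates high in the Clifford hierarchy come at the expense of distance. We strengthen this tradeoff for quantum LDPC codes.

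Suppose that the connectivity graph has bounded degree and separation profile $O(r^c)$, where $0<c<1$, and that a transversal gate acts outside level $R\ge2$ of the hierarchy. We prove that a) if $R\le 1/(1-c)$, then $d=O(n^{c(1-(R-1)(1-c))+\varepsilon})$ for every $\varepsilon>0$; b) for larger $R$ the distance is bounded; and c) if $c\ge R/(R+1)$, then the exponent in a) is optimal. The upper bounds also cover constant-depth circuits on the graph. In particular, a transversal non-Clifford gate forces $d=O(n^{c^2+\varepsilon})$, and the exponent $c^2$ is optimal for $c\ge2/3$.
\end{abstract}

\section{Introduction}

A quantum code must protect its logical qubits and still let us compute with them. Protection is measured by the distance $d$. The simplest fault-tolerant operations are transversal gates, whose power is measured by their level in the Clifford hierarchy $\cK^{(1)}\subset\cK^{(2)}\subset\cdots$. Universal computation needs a gate outside the Clifford group $\cK^{(2)}$. We ask how large the distance of a quantum low-density parity-check (LDPC) code on $n$ qubits can be if it has a transversal gate outside $\cK^{(R)}$.

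The answer depends on how the qubits are connected. With unrestricted connectivity, Li, Li and Liu \cite{LLL} achieve almost linear distance for every $R$. For codes that are local in $p$-dimensional Euclidean space, Bravyi and K\"onig \cite{BrK} showed that growing distance confines transversal gates to $\cK^{(p)}$. Pastawski and Yoshida \cite{PY} showed that a gate outside $\cK^{(R)}$, with $R<p$, forces
\begin{equation}\label{eq:PY}
d=O(n^{1-R/p}).
\end{equation}
Lu, Fu and Liu \cite{LFL} recently extended the first result to connectivity graphs of finite Assouad dimension. Lu and Ding \cite{LD} extended it to graphs of polynomial growth, and proved \eqref{eq:PY}, for $R\le p-1$, on doubling graphs whose balls of radius $t$ have $O(t^p)$ vertices. These hypotheses exclude graphs as simple as binary trees and hyperbolic lattices.

Baspin and Krishna \cite{BK} proposed a weaker hypothesis: every subgraph on $r$ vertices has a separator of size $O(r^c)$. From it they derived bounds on the distance, on the code dimension and on transversal gates. The last of these states that if $d=\Theta(n^\alpha)$, then transversal gates have level at most $\lceil(1-\alpha)/(\alpha(1-c))\rceil$. A gate outside $\cK^{(R)}$ therefore requires
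\begin{equation}\label{eq:BK}
\alpha\le\frac1{1+R(1-c)}.
\end{equation}
Baspin, Guruswami, Krishna and Li \cite{BGKL} improved the first two bounds. They do not treat gates, but using their Lemma~3.6 for the first correctable region in the argument of \cite{BK} gives
\begin{equation}\label{eq:BGKL}
\alpha\le\frac c{1+c(R-1)(1-c)}.
\end{equation}
We know of no stronger published bound in terms of separators.

\subsection{Summary of results}

Throughout, $0<c<1$ and
\[
p=\frac1{1-c},\qquad e(c,R)=c\,\bigl(1-(R-1)(1-c)\bigr)=\frac{c\,(p-R+1)}p .
\]
When $p$ is an integer, $c$ is the separator exponent of the $p$-dimensional grid.

Consider a stabilizer code whose connectivity graph has bounded degree and separation profile $O(r^c)$. Suppose that a transversal gate, or a constant-depth circuit on the graph, acts outside $\cK^{(R)}$. Theorem~\ref{thm:upper} states that $d=O(n^{e(c,R)+\varepsilon})$ if $2\le R\le p$, and that $d=O(1)$ if $R>p$. This is strictly stronger than \eqref{eq:BK} and \eqref{eq:BGKL} for every $c$ and every $R\ge2$. Unlike those bounds, it needs the degree to be bounded, as it is for LDPC codes.

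Theorem~\ref{thm:lower} shows that for $2\le R\le p-1$ there are such LDPC codes with $d=\Omega(n^{e(c,R)}/\log^{R+1}n)$. Thus, for each $c$, the optimal exponent is determined for all $R\ge2$ except $R=\lfloor p\rfloor$, where we have only the upper bound. Since $e(c,R)=1-R/p+(R-1)/p^2$, the construction also shows that \eqref{eq:PY} does not follow from separators alone.

\medskip\noindent\textbf{Example:} The table compares the distance exponents in three cases where ours is optimal.
\begin{center}
\begin{tabular}{cc|ccc|c}
$c$&$R$&Eq.~\eqref{eq:BK}&Eq.~\eqref{eq:BGKL}&$e(c,R)$&local codes, Eq.~\eqref{eq:PY}\\\hline
$2/3$&2&$3/5$&$6/11$&$4/9$&$1/3$\\
$3/4$&2&$2/3$&$12/19$&$9/16$&$1/2$\\
$3/4$&3&$4/7$&$6/11$&$3/8$&$1/4$
\end{tabular}
\end{center}

As in \cite{LD}, the upper bound comes from a Lipschitz map from the graph to $\mathbb R^R$. We arrange for its fibers to have small components. The main step is the choice of the first coordinate. It divides the graph into layers whose components have at most about $n^c$ vertices \emph{and} whose balls have at most about $t^p$ vertices, even if the graph itself grows exponentially. Each further coordinate then divides the size of the components by about $n^{c/p}$, which gives $e(c,R)$.

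Section~\ref{sec:background} collects the background. Section~\ref{sec:main} proves the upper bound, and Section~\ref{sec:codes} constructs the codes.

\section{Background and Notation}\label{sec:background}

\subsection{Stabilizer codes}

Let $\cC$ be a stabilizer code on a set $V$ of $n$ qubits, with a fixed set of generators. Its \emph{connectivity graph} joins two qubits when some generator acts on both. We say that $\cC$ is a code \emph{on} a graph $G=(V,E)$ if $G$ contains the connectivity graph. For $X\subseteq V$, let $X^{+\rho}$ be the set of vertices within distance $\rho$ of $X$ in $G$.

A set of qubits is \emph{correctable} if its erasure can be corrected. We use the following standard facts \cite{BT,BK}.
\begin{enumerate}
\item Sets of fewer than $d$ qubits are correctable.
\item A unitary that preserves $\cC$ and is supported on a correctable set acts on $\cC$ as a phase.
\item (Cleaning Lemma) Every logical Pauli operator has a representative avoiding a given correctable set.
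\item (Union Lemma) If every component of $G[X]$ is correctable, then so is $X$.
\end{enumerate}

The level $\cK^{(1)}$ consists of the logical Pauli operators with arbitrary phases. The level $\cK^{(j+1)}$ consists of the logical unitaries that conjugate every Pauli into $\cK^{(j)}$. Each level is invariant under multiplication by Paulis. Hence, with $[U,P]=UPU^\dagger P^\dagger$, a gate lies in $\cK^{(R)}$ exactly when all its $R$-fold nested commutators with Paulis are phases.

A unitary $U$ has \emph{spread} $\rho$ if conjugation by $U$ or $U^\dagger$ takes operators supported on any set $X$ to operators supported on $X^{+\rho}$. A \emph{transversal} gate is a product of single-qubit unitaries, and has spread $0$. Constant-depth circuits along the edges of $G$ have constant spread.

\begin{lemma}[\cite{BrK,PY}]\label{lem:BrK}
Let $U$ preserve $\cC$ and have spread $\rho$. If $V=\Lambda_0\cup\dots\cup\Lambda_R$ and each $\Lambda_i^{+2^R\rho}$ is correctable, then the logical action of $U$ lies in $\cK^{(R)}$.
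\end{lemma}
\begin{proof}
Given logical Paulis $P_1,\dots,P_R$, clean $P_i$ off $\Lambda_i^{+2^R\rho}$. Put $U_0=U$ and $U_i=[U_{i-1},P_i]$. Then $U_i$ has spread $2^i\rho$. Its support lies in that of $U_{i-1}$, and within distance $2^{i-1}\rho$ of that of $P_i$. So $U_R$ is supported on $\Lambda_0$ and acts as a phase.
\end{proof}

\subsection{Separators}

A \emph{separator} of a graph on $r$ vertices is a set whose removal leaves two sides, each of size at most $2r/3$, with no edge between them. A set whose removal leaves components of size at most $r/2$ is a separator, since the components can be grouped into two such sides. The \emph{separation profile} $s_G(r)$ is the largest size of a minimum separator among subgraphs with at most $r$ vertices \cite{BST}.

Until the end of Section~\ref{sec:main}, $G$ has $n$ vertices, degree at most $\Delta$ with $\Delta\ge2$, and $s_G(r)\le\beta r^c$ for all $r$. Implicit constants may depend on $\Delta,\beta,c$ and on a parameter $\varepsilon>0$.

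\begin{lemma}\label{lem:weighted}
Let $H$ be a subgraph of $G$ on $r$ vertices, with nonnegative vertex weights. One can delete $O(r^c)$ vertices so that every remaining component has at most half of the total weight.
\end{lemma}
\begin{proof}
Delete a separator. If one side has more than half of the total weight, repeat inside that side. The cost is at most $\sum_{i\ge0}\beta((2/3)^ir)^c$.
\end{proof}

A \emph{boundary vertex} of $W\subseteq V$ is a vertex of $W$ with a neighbor outside $W$.

\begin{lemma}\label{lem:hierarchy}
There are integers $b=O(1)$ and $J\ge1$, with $(4\Delta)^J=O(n^\varepsilon)$, and partitions $\cP_0,\cP_1,\dots$ of $V$ such that:
\begin{enumerate}
\item $\cP_0$ consists of singletons, and $\cP_j=\{V\}$ for $j\ge J$;
\item each part of $\cP_{j+1}$ is a union of at most $b$ parts of $\cP_j$;
\item each part has $O(n^c)$ boundary vertices.
\end{enumerate}
\end{lemma}
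\begin{proof}
Split a set $W$ with $|W|\ge2$ as follows. Take a minimum separator, and add its vertices one at a time to the currently smaller side. Both resulting sets have size at most $2|W|/3$, and at most $\Delta\beta|W|^c$ edges join them.

Starting from $\{V\}$, split every non-singleton part in each round. Only singletons remain after $\lceil\log_{3/2}n\rceil$ rounds. Summing a geometric series shows that every part has $O(n^c)$ outgoing edges. Keep every $\kappa$-th partition, for a large constant $\kappa$, and put $b=2^\kappa$.
\end{proof}

\subsection{Separators and short paths}

Small separators force short paths to crowd through some vertex. The proof embeds an expander along the paths, a familiar device in the study of separators \cite{LR,DN}.

\begin{lemma}\label{lem:congestion}
Let $\gamma$ be a random path in $G$ with at most $t$ vertices, whose two ends are independent and identically distributed. Then some vertex lies on $\gamma$ with probability $\Omega(t^{-(p-1+\varepsilon)})$.
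\end{lemma}
\begin{proof}
Let $f_v=\Pr[v\in\gamma]$ and $f=\max_vf_v$. We may assume $f\le1/2$. Choose an integer $a\ge1$ such that $m=2^a$ satisfies $1/(2f)<m\le1/f$. For each node of the $a$-dimensional hypercube, independently sample a terminal in $G$ from the law of an end of $\gamma$. For each hypercube edge, independently sample a path from the law of $\gamma$ conditioned on having the two terminals as its ends.

The $m/2$ paths in one coordinate direction are independent copies of $\gamma$. The probability that some vertex lies on $\kappa$ of them is at most $\sum_v(mf_v)^\kappa/\kappa!\le mt/\kappa!$. So for some $\kappa=O(\log(mt))$ there is an outcome in which every vertex lies on at most $a\kappa$ paths in total.

The union of the paths has at most $amt$ vertices. By Lemma~\ref{lem:weighted}, deleting a set $S$ of $O((amt)^c)$ vertices leaves at most $m/2$ terminals, counted with multiplicity, in each component. Delete the hypercube edges whose paths meet $S$. Every remaining component of the hypercube has at most $m/2$ nodes. A set of that size has at least as many outgoing edges as nodes, so at least $m/2$ edges were deleted. Thus $m/2\le a\kappa|S|$, which gives $m^{1-c}=O(t^c\log^3(mt))$. Since $c/(1-c)=p-1$, we get $m=O(t^{p-1+\varepsilon})$.
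\end{proof}

\section{Main results}\label{sec:main}

In this section $q=p+\varepsilon$. Balls in a subgraph are taken in the metric of that subgraph, and volume bounds refer to integer radii $t\ge1$.

\subsection{Small layers of polynomial growth}

We first assign a height to each vertex. Boundary vertices of the partitions $\cP_j$ are forced to be high, so that they separate the lower vertices. In addition, a vertex is pushed upward when many short paths run through it. In equilibrium no vertex is overloaded, and Lemma~\ref{lem:congestion} then bounds the growth of each layer. The push is kept weak, so that few vertices rise and the components stay small.

\begin{lemma}\label{lem:layers}
There is a function $h:V\to\mathbb Z_{\ge0}$, changing by at most $2$ along each edge, with the following property. For all integers $j,w\ge0$, in the subgraph induced by $\{v:j-w\le h(v)\le j\}$,
\begin{enumerate}
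\item every component has at most $C_wn^{c+\varepsilon}$ vertices, and
\item every ball of radius $t$ has at most $C_wt^q$ vertices.
\end{enumerate}
Here $C_w$ depends only on $w,\Delta,\beta,c,\varepsilon$.
\end{lemma}
\begin{proof}
Take the partitions of Lemma~\ref{lem:hierarchy}. Let $\phi(v)$ be the number of indices $j\ge0$ for which $v$ is a boundary vertex of its part in $\cP_j$. The partitions are nested, so $v$ is such a boundary vertex exactly when $j<\phi(v)$. In particular $\phi\le J$, and
\begin{equation}\label{eq:onepart}
\text{a connected set on which $\phi\le j$ lies in one part of $\cP_j$.}
\end{equation}
Put $\lambda=4\Delta$, $\theta=1/(2b\lambda)$ and $\eta=\theta/48$.

\emph{The equilibrium.} Let $\sigma\ge\phi$ be an integer-valued function on $V$. For $j\ge0$ let $V_j=\{\sigma\le j\}$, and give $x\in V_j$ the \emph{$j$-weight} $\theta^{j-\sigma(x)}$. Fix a shortest path in $G[V_j]$ between each connected pair. For $x\in V_j$ and $s\ge1$, choose $y$ from the ball of radius $2^s$ around $x$ in $G[V_j]$, with probability proportional to its $j$-weight. Let $\gamma_{j,x,s}$ be the fixed path from $x$ to $y$. Define the \emph{pressure}
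\begin{equation}\label{eq:pressure}
\begin{split}
\Pi_\sigma(v)={}&2\cdot\mathbf 1\bigl[\sigma(u)\ge\sigma(v)+2\text{ for some neighbor $u$ of $v$}\bigr]\\
&+\eta\sum_{j\ge0}\sum_{x\in V_j}\sum_{s\ge1}\frac{\theta^{j-\sigma(x)}}{s^22^s}\Pr[v\in\gamma_{j,x,s}].
\end{split}
\end{equation}
The path $\gamma_{j,x,s}$ has at most $2^s+1$ vertices. Hence a pair $(j,x)$ contributes at most $3\eta\theta^{j-\sigma(x)}$, summed over all $s$ and $v$. In particular the series converges.

Fix an integer $J'>J$, to be chosen below. For a real vector $z\in\prod_v[\phi(v),J']$, let $\sigma$ be obtained by rounding each $z(v)$ independently to a neighboring integer, with mean $z(v)$. Then $\Pi_z=\mathbb E\,\Pi_\sigma$ is continuous in $z$. Consider the map that sends each $z(v)$ to the point of $[\phi(v),J']$ nearest to $z(v)+\Pi_z(v)-1$. By Brouwer's theorem it has a fixed point $z$, and there
\begin{equation}\label{eq:fixed}
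z(v)>\phi(v)\ \Rightarrow\ \Pi_z(v)\ge1,\qquad z(v)<J'\ \Rightarrow\ \Pi_z(v)\le1.
\end{equation}
Let $h=\lfloor z\rfloor$. Every rounding satisfies $\phi\le h\le\sigma\le h+1$.

\emph{Few vertices are high.} Put
\[
a_j=\max_{W\in\cP_j}|\{v\in W:h(v)\ge j\}|,\qquad a_*=\max_{j\ge0}a_j\lambda^{j-J}.
\]
We have $a_0=1$, and $a_*$ is finite because $a_j=0$ for $j>J'$. Fix $j\ge1$ and $W\in\cP_j$. The vertices $v\in W$ with $h(v)\ge j$ are of three kinds.

First, those with $\phi(v)\ge j$ are boundary vertices of parts of $\cP_{j-1}$. There are at most $B$ of them, for some $1\le B=O(n^c)$ independent of $J'$. There are none if $j>J$.

Second, suppose that $\phi(v)<j$ and that $v$ has a neighbor $u$ with $h(u)\ge j+1$. Then $u\in W$, so there are at most $\Delta a_{j+1}\le a_*\lambda^{J-j}/4$ such vertices $v$.

Every other $v$ has $\Pi_z(v)\ge1$ by \eqref{eq:fixed}, and the first term of \eqref{eq:pressure} vanishes at $v$ for every rounding. A pair $(i,x)$ contributes to $v$ only if $i\ge j$ and, by \eqref{eq:onepart}, $x$ lies in the part of $\cP_i$ that contains $W$. For $l\le i$, this part has at most $b^{i-l}a_l$ vertices with $h=l$. Those in $V_i$ have $i$-weight at most $\theta^{i-l-1}$. The number of vertices of the third kind is therefore at most
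\[
\frac{3\eta}\theta\sum_{i\ge j}\sum_{l\le i}(b\theta)^{i-l}a_l
\le\frac{a_*}{16}\sum_{i\ge j}\lambda^{J-i}\sum_{l\le i}2^{l-i}
\le\frac{a_*}4\lambda^{J-j}.
\]
Adding the three counts gives $a_*\le B+a_*/2$. Hence
\begin{equation}\label{eq:count}
a_j\le2B\lambda^{J-j}\qquad\text{for all }j\ge0.
\end{equation}

Choose $J'$ with $2B\lambda^{J-J'}<1$. Then $z<J'$ everywhere, so $\Pi_z\le1$ everywhere. If neighbors $u,v$ had $h(u)\ge h(v)+3$, every rounding would give $\Pi_\sigma(v)\ge2$. So $h$ changes by at most $2$ along edges.

By \eqref{eq:onepart}, a component of $\{j-w\le h\le j\}$ lies in one part of $\cP_j$. That part is a union of at most $b^w$ parts of $\cP_{\max(j-w,0)}$. By \eqref{eq:count}, the component has at most $2b^wB\lambda^J=O(b^wn^{c+\varepsilon})$ vertices. This proves the first claim.

\emph{Growth.} For $h(x)\le j$, let $m_j(x,t)$ be the sum of $\theta^{j-h(y)}$ over the ball of radius $t$ around $x$ in $G[\{h\le j\}]$. Let $M$ be the maximum of $m_j(x,t)/t^q$ over all $j$, $x$ and $t\in\{1,2,4,\dots\}$. It is attained, because the ratio tends to zero as $j$ or $t$ grows. Fix a maximizer $(j,x_0,t)$. Let $A$ be its ball, let $m=Mt^q$, and write $2t=2^s$. Then $\nu(y)=\theta^{j-h(y)}/m$ is a probability distribution on $A$.

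For every rounding, $\{h\le j\}\subseteq V_{j+1}\subseteq\{h\le j+1\}$. So for $x\in A$, the ball of radius $2t$ around $x$ in $G[V_{j+1}]$ contains $A$. By maximality, its total $(j+1)$-weight is at most
\[
\theta^{-1}m_{j+1}(x,2t)\le2^qm/\theta .
\]
Each $y\in A$ has $(j+1)$-weight at least $\theta m\nu(y)$. Thus $\gamma_{j+1,x,s}$ ends at $y$ with probability at least $\theta^22^{-q}\nu(y)$.

Now draw $x,y$ from $\nu$ and a rounding $\sigma$, all independently. Let $\gamma$ be the fixed path from $x$ to $y$ in $G[V_{j+1}]$. Keeping only the terms $(j+1,x,s)$ with $x\in A$ in \eqref{eq:pressure}, we obtain
\[
1\ge\Pi_z(v)\ge\frac{\eta\,\theta^3m}{2^q s^2\cdot2t}\,\Pr[v\in\gamma]\qquad\text{for every }v.
\]
The path $\gamma$ has at most $2t+1$ vertices. Lemma~\ref{lem:congestion}, with $\varepsilon/2$ in place of $\varepsilon$, gives $m=O(s^2t^{p+\varepsilon/2})=O(t^q)$. So $M=O(1)$. For any $j,w,t$, a ball of radius $t$ in $G[\{j-w\le h\le j\}]$ has at most $\theta^{-w}M(2t)^q$ vertices. This proves the second claim.
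\end{proof}

\subsection{Slicing the layers}

Inside a graph of polynomial growth, a cut of minimum size has roughly one dimension less. The next lemma combines this argument of Papasoglu \cite{Pap} with ball growing \cite{Awe}.

\begin{lemma}\label{lem:cut}
Let $Y$ be a finite graph whose balls of radius $t$ have at most $v(t)$ vertices, and let $\tau\ge1$ be an integer. There is a vertex set $Z$ such that each component of $Y-Z$ lies in a ball of $Y$ of radius $\tau$, and each ball of $Y$ of radius $t$ contains at most
\[
v(2t)\Bigl(\frac1t+\frac{\ln v(\tau)}\tau\Bigr)
\]
vertices of $Z$.
\end{lemma}
\begin{proof}
Let $W$ be any induced subgraph, and let $B_i$ be its ball of radius $i$ around some vertex. For some $0\le i<\tau$ we have $|B_{i+1}|\le v(\tau)^{1/\tau}|B_i|$. The sphere $B_{i+1}\setminus B_i$ is then at most a fraction $\ln v(\tau)/\tau$ of $B_{i+1}$. Delete the sphere, set $B_i$ aside, and repeat on the rest of $W$. We obtain a set $Z_W$ of at most $|W|\ln v(\tau)/\tau$ vertices such that each component of $W-Z_W$ lies in a ball of radius $\tau$.

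Let $Z$ be a smallest set with the first property of the lemma. Given a center and a radius $t$, one of the spheres of radii $t+1,\dots,2t$ has at most $v(2t)/t$ vertices. Call it $S$, and let $W$ be the ball strictly inside it. The set $(Z\setminus W)\cup S\cup Z_W$ also has the first property. Hence $|Z\cap W|\le|S|+|Z_W|$.
\end{proof}

Cuts chosen in overlapping layers need not agree. A similar difficulty arises in the Hurewicz theorems of coarse geometry \cite{BDLM}. Since we must control volumes, we merge the cuts by taking a minimum of distance functions. Below, $|\cdot|$ on $\mathbb R^m$ is the maximum norm, and cubes are axis-parallel.

\begin{definition}
A map $\Phi:V\to\mathbb R^m$ is \emph{$(w,v)$-thin} if $|\Phi(x)-\Phi(y)|\le1$ for all edges $xy$, and the preimage of every cube of side $w$ induces a subgraph whose balls of radius $t$ have at most $v(t)$ vertices.
\end{definition}

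For parameters $2\le L\le L'$ and integers $0\le j\le q$, put
\[
v_j(t)=\frac{\min(t,L')^q}{\min(t,L)^j}.
\]
This function is nondecreasing, and $v_j(at)\le a^qv_j(t)$ for $a\ge1$.

\begin{lemma}\label{lem:slice}
Let $j+1\le q$, and let $w,T$ be positive integers. There are $w'$ and $C$, depending only on $w,T,q,\Delta$, with the following property. If $M\ge1$ and $\Phi:V\to\mathbb R^{j+1}$ is $(w',Mv_j)$-thin, then there is $f:V\to\mathbb R$ such that $(\Phi,f)$ is $(w,M'v_{j+1})$-thin, where $M'=CML^{1/T}\log(ML)$.
\end{lemma}
\begin{proof}
In this proof, implicit constants depend only on $w,T,q,\Delta$. Put
\[
a=2w+1,\qquad A=aT+1,\qquad w'=2(A+w),\qquad \tau_i=\lceil L^{1-i/T}\rceil .
\]
For $z\in\mathbb Z^{j+1}$, let $Y_z$ be the subgraph induced by $\{y:|\Phi(y)-z|\le A+w\}$. For $1\le i<T$, let $Z_{z,i}$ be the set given by Lemma~\ref{lem:cut} for $Y_z$ and $\tau_i$. Let $Z_{z,T}$ be the whole vertex set of $Y_z$, and note that $\tau_T=1$. For all $1\le i\le T$, a ball of radius $t$ in $Y_z$ contains
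\begin{equation}\label{eq:Z}
O\bigl(M\log(ML)\,v_j(t)/\min(t,\tau_i)\bigr)
\end{equation}
vertices of $Z_{z,i}$. Define
\[
f(y)=\min\bigl\{|\Phi(u)-z|+ai+\operatorname{dist}_G(u,y)\ :\ z\in\mathbb Z^{j+1},\ 1\le i\le T,\ u\in Z_{z,i}\bigr\}.
\]
Taking $u=y$, $i=T$ and $z$ nearest to $\Phi(y)$ shows that $f\le A$. Also $f$ changes by at most $1$ along edges.

Let $X$ be a component of the preimage under $(\Phi,f)$ of a cube of side $w$, and let $x\in X$. For each $y\in X$ choose a minimizer $(z,i,u)$, and call $(z,i)$ the label of $y$. Then
\[
|\Phi(y)-z|\le|\Phi(u)-z|+\operatorname{dist}_G(u,y)=f(y)-ai\le A .
\]
It follows that only $O(1)$ labels occur in $X$. It also follows that $Y_z$ contains $X$, as well as a shortest path from $u$ to $y$.

If $i\ge2$, then $X$ avoids $Z_{z,i-1}$. Indeed, a vertex $y'$ in both sets would satisfy
\[
f(y')\le|\Phi(y')-z|+a(i-1)\le f(y)+w-a<f(y)-w,
\]
whereas $f$ varies by at most $w$ on $X$. Being connected, $X$ therefore lies within distance $2\tau_{i-1}$ of $x$ in $Y_z$.

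Consider the vertices with label $(z,i)$ in the ball of radius $t$ around $x$ in $X$. Put $t'=t$ if $i=1$, and $t'=\min(t,2\tau_{i-1})$ otherwise. Each of these vertices is within distance $A$ of some $u\in Z_{z,i}$ that lies within distance $t'+A$ of $x$ in $Y_z$. By \eqref{eq:Z} and the degree bound, their number is
\[
O\bigl(M\log(ML)\,v_j(t')/\min(t',\tau_i)\bigr).
\]
For $i=1$ we have $L\le L^{1/T}\tau_1$, and for $i\ge2$ we have $t'\le4L^{1/T}\tau_i$. In both cases $\min(t',L)\le4L^{1/T}\min(t',\tau_i)$. Therefore
\[
v_j(t')/\min(t',\tau_i)\le4L^{1/T}v_{j+1}(t')\le4L^{1/T}v_{j+1}(t).
\]
Summing over the labels completes the proof.
\end{proof}

\subsection{Bounds on transversal gates}

\begin{theorem}\label{thm:upper}
Let $G$ have $n$ vertices, degree at most $\Delta$ and $s_G(r)\le\beta r^c$ for all $r$, where $0<c<1$. Let $p=1/(1-c)$. Let $\cC$ be a stabilizer code of distance $d$ on $G$. Suppose that a unitary of spread $\rho$ preserves $\cC$ and acts on it outside $\cK^{(R)}$.
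\begin{enumerate}
\item[(i)] If $2\le R\le p$, then $d=O\bigl(n^{c(1-(R-1)(1-c))+\varepsilon}\bigr)$ for every $\varepsilon>0$.
\item[(ii)] If $R>p$, then $d=O(1)$.
\end{enumerate}
The constants depend only on $\Delta,\beta,c,\rho$ and, in (i), on $\varepsilon$.
\end{theorem}
\begin{proof}
The levels are nested, so in (ii) we may assume $R=\lfloor p\rfloor+1$. In both cases, then, $R-1\le q$. Put $a=2(2^R\rho+1)$ and $w=a(R+1)$. Let $2\le L\le L'$ with $(L')^q\ge n^{c+\varepsilon}$.

By Lemma~\ref{lem:layers}, for every fixed $w'$ the map $h/2$ is $(w',Mv_0)$-thin with $M=O(1)$. Apply Lemma~\ref{lem:slice} $R-1$ times with a fixed $T>R/\varepsilon$, choosing the widths backward from $w$. Each application multiplies $M$ by $O(L^{1/T}\log L)$. We obtain a map $\Phi:V\to\mathbb R^R$ that is $(w,CL^\varepsilon v_{R-1})$-thin, where $C$ does not depend on $n$, $L$ or $L'$. Let $m$ be the largest size of a component of the preimage of a cube of side $w$.

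We claim that $d\le m$. For $0\le i\le R$, let $\Lambda_i$ consist of the vertices $y$ for which every coordinate of $\Phi(y)$ is at distance at least $a/2$ from $ai+w\mathbb Z$. Each of the $R$ coordinates rules out at most one value of $i$, so these sets cover $V$. On $\Lambda_i^{+2^R\rho}$, every coordinate is at distance at least $1$ from $ai+w\mathbb Z$. Hence each component of this set is mapped into a single cube of side $w$. If $d>m$, the Union Lemma shows that every $\Lambda_i^{+2^R\rho}$ is correctable. Lemma~\ref{lem:BrK} then puts the gate in $\cK^{(R)}$, a contradiction.

For (i), take $L=L'=2n^{(c+\varepsilon)/q}$. Then
\[
m\le CL^{q-R+1+\varepsilon}=O\bigl(n^{(c+\varepsilon)(p-R+1+2\varepsilon)/(p+\varepsilon)}\bigr).
\]
The exponent tends to $e(c,R)$ as $\varepsilon\to0$.

For (ii), choose $\varepsilon$ with $p-R+1+2\varepsilon<1$. Choose a constant integer $L\ge2$ with $CL^{p-R+1+2\varepsilon}<L$, and put $L'=\max(L,n)$. In the preimage of a cube, every ball of radius $L$ has fewer than $L$ vertices, and so is a whole component. Thus $m<L$.
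\end{proof}

Solving for $R$ gives a statement in the form used in \cite{BK}.

\begin{corollary}
Consider a family of stabilizer LDPC codes whose connectivity graphs have separation profile $O(r^c)$, and suppose that $d=\Omega(n^\alpha)$ with $0<\alpha\le c<1$. For large $n$, every transversal gate lies in level
\[
\min\Bigl\{\Bigl\lfloor\frac{c-\alpha}{c(1-c)}\Bigr\rfloor+2,\ \Bigl\lfloor\frac1{1-c}\Bigr\rfloor+1\Bigr\}
\]
of the Clifford hierarchy.
\end{corollary}

\section{Quantum codes attaining the exponent}\label{sec:codes}

Fix $c$ and an integer $R$ with $2\le R\le p-1$, and put $D=R+1$. Constants now depend on $c$ and $R$. We start from the following codes.

\begin{lemma}[{Li, Li and Liu \cite[Theorem 1.1 and Section 2.4]{LLL}}]\label{lem:input}
For infinitely many $N$ there is a CSS LDPC code $\cC_0$ on $N$ qubits, made of $D$ separate blocks, with distance $d_0=\Omega(N/\log^{D-1}N)$ and the following property. Let $\cZ\subseteq\mathbb F_2^N$ be the space of vectors satisfying all $Z$-checks. There is a multilinear form
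\[
F(a_1,\dots,a_D)=\sum_{\tau}a_1(\tau_1)\cdots a_D(\tau_D)
\]
on $\cZ^D$ that is not identically zero and vanishes whenever one argument is an $X$-stabilizer. In each term $\tau$ the qubit $\tau_i$ belongs to block $i$, and each qubit occurs in $O(1)$ terms.
\end{lemma}

The form in \cite{LLL} is defined over a fixed extension of $\mathbb F_2$; as there, we restrict scalars and take the trace.

Subdivision turns highly connected codes into poorly connected ones \cite{Por,LWH,WB}. The new feature of our subdivision is that it stretches the interior of each top-dimensional cell in one direction. This makes large subgraphs cheaper to cut, and so permits a larger input code.

\subsection{A subdivision with small separators}

For large $N$, put
\[
\ell=\bigl\lceil(N\log N)^{1/(p-R)}\bigr\rceil,\qquad M=\lceil\ell^{1/c}\rceil .
\]
Graph terminology applied to a complex refers to its $1$-skeleton.

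\begin{lemma}\label{lem:subdivision}
Let $K_0$ be a simplicial complex of dimension at most $D$, with bounded degree and $O(N)$ vertices. It has a simplicial subdivision $K'$ such that:
\begin{enumerate}
\item $K'$ has bounded degree and $O(\ell^{p/c})$ vertices;
\item a connected subgraph of $K'$ with $r$ vertices meets $O(1+r/\ell)$ simplices of $K_0$;
\item $s_{K'}(r)=O(r^c)$ for all $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{One simplex.} Let $\mathcal B=\{b\in\mathbb R_{\ge0}^D:\sum_ib_i=\ell\}$, a simplex of dimension $R$. Give it the edgewise triangulation \cite{EG}. Its vertices are the integer points, its degree is bounded, and adjacent vertices differ by at most $1$ in each coordinate. The region
\[
\Sigma=\{(b,y):b\in\mathcal B,\ 0\le y\le b_1\}
\]
is a $D$-simplex with barycentric coordinates $(y,b_1-y,b_2,\dots,b_D)/\ell$. For an integer point $b$, put
\[
\mu(b)=\min\bigl(M,\ 2^{b_1},\ \ell2^{b_2},\dots,\ell2^{b_D}\bigr).
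\]
If $b_1\ge1$, divide the segment above $b$, called its \emph{column}, into $\mu=\mu(b)$ equal steps. For $0\le i\le\mu$, the $i$-th vertex of the column has \emph{time} $i/\mu$ and \emph{lifetime} $[i/\mu,(i+1)/\mu]\cap[0,1]$. If $b_1=0$, the column is a single vertex, with time $0$ and lifetime $[0,1]$.

We triangulate $\Sigma$ by tent pitching \cite{US}. Keep a front, which is the graph of a piecewise linear function on $\mathcal B$, starting from $y=0$. Perform the steps of all columns in order of their end times, breaking ties arbitrarily. A step raises the front at one vertex $b$. It sweeps out one $D$-simplex above each $R$-simplex containing $b$. Above any face of the base, the result depends only on the order of the steps in the columns of that face. So these simplices fit together into a triangulation of $\Sigma$.

Adjacent vertices lie in equal or adjacent columns, and their lifetimes intersect. Since $\mu$ changes by a factor of at most $2$ between adjacent columns, the degree is bounded. There are $O(\ell^RM)$ vertices.

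\emph{The complex.} Let $K$ be the barycentric subdivision of $K_0$. Send the barycenter of each $i$-simplex to the $i$-th corner of $\Sigma$. This defines a simplicial map $K\to\Sigma$ that is injective on every simplex. Let $K'$ be the pullback of our triangulation. Its vertices inherit base points $b$, times and lifetimes. It has bounded degree and $O(N\ell^RM)=O(\ell^{p+1/c})=O(\ell^{p/c})$ vertices, which proves the first claim.

Call a connected subgraph of $K'$ \emph{confined} if some barycentric coordinate of $\Sigma$ is positive on all of it. A confined subgraph lies in the open star of one vertex of $K$, so it meets $O(1)$ simplices of $K$ and of $K_0$.

Every connected subgraph with at most $\ell/(2D)$ vertices is confined. Indeed, some $b_i$ is at least $\ell/D$ at one of its vertices, and hence at least $\ell/(2D)$ at all of them. If $i\ge2$, we are done. If $i=1$, then $\mu\ge\ell$ throughout, since $\ell$ is large. Times then change by at most $1/\ell$ along edges, so the times $0$ and $1$ do not both occur. Thus $y$ or $b_1-y$ is positive throughout. To obtain the second claim, traverse a connected subgraph by a walk of length at most $2r$, and cut the walk into pieces of this size.

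\emph{Separators.} For $\vartheta\in[0,1]$, let $X_\vartheta$ be the set of vertices of $K'$ whose lifetime contains $\vartheta$. In each simplex of $K$, it has at most two vertices above each base point. A connected subgraph avoiding $X_\vartheta$ has $b_1>0$, and its times are either all below $\vartheta$ or all above $\vartheta$. Such a subgraph is therefore confined.

Let $H$ be a subgraph with $r$ vertices. It suffices to delete $O(r^c)$ vertices so that each remaining component is confined and has $O(r^c)$ base points. For if one component then has more than $r/2$ vertices, let $\vartheta$ be a median of its times. It contains $O(r^c)$ vertices of $X_\vartheta$, and deleting them leaves components of size at most $r/2$. Put $P=\lceil r^{1/p}\rceil$.

Suppose first that $P\le\ell/(2D)$. For each $i\ge2$, delete the vertices for which $b_i$ lies in the least populated residue class modulo $P$. This costs $O(r/P)=O(r^c)$. On each remaining component, each of $b_2,\dots,b_D$ takes fewer than $P$ consecutive values. So the component has at most $P^R\le P^{p-1}=O(r^c)$ base points. Also delete the vertices of $X_\vartheta$ with $\mu\ge\ell$. For uniform $\vartheta$ the expected cost is at most $r/\ell=O(r^c)$, so some $\vartheta$ achieves this. If a remaining component were not confined, each of $b_2,\dots,b_D$ would vanish somewhere on it. Then $b_1\ge\ell-RP\ge\ell/2$ and $\mu\ge\ell$ throughout. The component would avoid $X_\vartheta$, and would be confined after all.

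Otherwise $r^c=\Omega(\ell^{p-1})$. Delete all vertices of $H$ in $X_\vartheta$, for uniform $\vartheta$. The vertices with $\mu=M$ cost at most $r/M$ in expectation. This is $O(r^c)$, because $r=O(\ell^{p/c})=O(M^p)$. A base point with $\mu<M$ has a coordinate below $\log_2M$. There are $O(\ell^{R-1}\log M)$ such points, and $X_\vartheta$ has $O(N)$ vertices above each. They cost $O(N\ell^{R-1}\log M)=O(\ell^{p-1})=O(r^c)$. Every remaining component is confined and has $O(\ell^R)=O(r^c)$ base points.
\end{proof}

\subsection{The code and its gate}

We now transfer $\cC_0$ to such a subdivision. Form a graph whose vertices are the qubits of $\cC_0$, its generators, and the terms $\tau$ of $F$. Join each generator and each term to its qubits. Let $K_0$ be the complex whose simplices are the sets of at most $D+1$ vertices at pairwise distance at most $8$. Let $K'$ be its subdivision from Lemma~\ref{lem:subdivision}.

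Below, $v$ denotes a qubit of $\cC_0$, and $g$ denotes an $X$-generator, identified with its support. Let $K_v$ be the subdivided subcomplex spanned by the ball of radius $3$ around $v$. Define $K_g$ in the same way with radius $4$. Each is a subdivision of the $D$-skeleton of a simplex, and so is connected and simply connected. If $v\in g$, then $K_v\subseteq K_g$.

All cochains are over $\mathbb F_2$, with coboundary $\delta$. A basis state $A$ of the new code $\cC_1$ consists of a $1$-cochain $\alpha_g$ on $K_g$ for each $g$, and a $0$-cochain $x_v$ on $K_v$ for each $v$. Each value of these cochains is one qubit. The $Z$-checks impose the following conditions.
\begin{enumerate}
\item[(Z1)] $\delta\alpha_g=0$ on each triangle of $K_g$.
\item[(Z2)] $\delta x_v=\sum_{g\ni v}\alpha_g$ on each edge of $K_v$.
\item[(Z3)] At each vertex $y$ of $K'$, the vector $(x_v(y))_{v:\,y\in K_v}$ is the restriction of an element of $\cZ$.
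\end{enumerate}
At each vertex, (Z3) amounts to $O(1)$ linear equations in $O(1)$ qubits. We call $A$ a \emph{solution} if it satisfies (Z1)--(Z3). The $X$-stabilizers are the vectors
\begin{equation}\label{eq:gauge}
\alpha_g=\delta s_g,\qquad x_v=\sum_{g\ni v}s_g,
\end{equation}
where each $s_g$ is a $0$-cochain on $K_g$. These are solutions; for (Z3), use the element $\sum_{g:\,y\in K_g}s_g(y)\mathbf 1_g$ of $\cZ$. As generators we take those with a single nonzero value $s_g(y)$.

Place each qubit at a vertex of the edge or vertex that carries it. There are $O(1)$ qubits and generators per vertex of $K'$, and each generator has diameter $O(1)$ in $K'$. So $\cC_1$ is LDPC.

Every $a\in\cZ$ gives a solution $\hat a$, with $\alpha_g=0$ and $x_v\equiv a(v)$. If $a$ is a stabilizer, then so is $\hat a$. Conversely, every solution is equivalent to some $\hat a$. To see this, use (Z1) to write $\alpha_g=\delta s_g$, taking $s_g=0$ whenever $\alpha_g=0$, and subtract \eqref{eq:gauge}. By (Z2), each $x_v$ becomes a constant $a(v)$. Condition (Z3), applied at the vertices that represent the $Z$-generators of $\cC_0$, shows that $a\in\cZ$.

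\begin{lemma}\label{lem:distance}
Every nontrivial logical operator of $\cC_1$ has weight $\Omega(\ell d_0)$.
\end{lemma}
\begin{proof}
Take one of minimum weight $r$, which we may assume is of pure $X$ or $Z$ type. By the Union Lemma its support is connected in the connectivity graph. It therefore lies on a connected subgraph of $K'$ with $O(r)$ vertices. By Lemma~\ref{lem:subdivision}, it involves only $O(1+r/\ell)$ of the cochains $x_v$ and $\alpha_g$. Let $Q$ consist of those qubits $v$, together with the qubits of those generators $g$. Then $|Q|=O(1+r/\ell)$.

Suppose that $|Q|<d_0$. If the operator has type $X$, the reduction above makes it equivalent to $\hat a$ with $a$ supported on $Q$. Then $a$ is a stabilizer, so the operator is trivial. If it has type $Z$, apply the Cleaning Lemma in $\cC_0$. Every logical $X$ class of $\cC_1$ contains some $\hat a$ with $a$ vanishing on $Q$. The operator commutes with all of these, so again it is trivial. Hence $|Q|\ge d_0$.
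\end{proof}

The gate is built from cup products, as in \cite{BDET,LLL}.

\begin{lemma}\label{lem:gate}
There is a multilinear form $F'$ on $D$ basis states with the following properties. Each monomial involves qubits on a single simplex of $K'$, and each simplex carries $O(1)$ monomials. On solutions, $F'$ vanishes whenever one argument is a stabilizer. Finally, $F'(\hat a_1,\dots,\hat a_D)=F(a_1,\dots,a_D)$.
\end{lemma}
\begin{proof}
Order the vertices of $K'$ to define the cup product. For a simplex $S$ of $K_0$, let $\int_S$ denote summation over the top-dimensional simplices of its subdivision. Stokes' formula says that $\int_S\delta\omega$ is the sum of the integrals of $\omega$ over the facets of $S$.

Consider a term $\tau$, a set $I\subseteq\{1,\dots,D\}$, and a tuple $\bg=(g_i)_{i\in I}$ with $\tau_i\in g_i$. The $g_i$ lie in different blocks, so $[\tau,\bg]$ is an $|I|$-simplex of $K_0$. It lies in every $K_{\tau_j}$. Let $\omega_i$ be the cochain $\alpha_{g_i}$ of the $i$-th argument if $i\in I$, and its cochain $x_{\tau_i}$ otherwise. Define
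\[
F'=\sum_{\tau,I,\bg}\ \int_{[\tau,\bg]}\omega_1\smile\dots\smile\omega_D .
\]
The claims about monomials hold by construction. On $(\hat a_1,\dots,\hat a_D)$ only $I=\emptyset$ contributes, and we recover $F$.

Now let all arguments be solutions, and let the first be the stabilizer \eqref{eq:gauge}. The other positions are handled identically, since the factors are never reordered. From here on, $\bg$ is indexed by a set $I\subseteq\{2,\dots,D\}$. For $g\ni\tau_1$ put
\[
\xi_{\tau,g,\bg}=s_g\smile\omega_2\smile\dots\smile\omega_D .
\]
The Leibniz rule, (Z1) and (Z2) give
\[
\delta s_g\smile\omega_2\smile\dots\smile\omega_D=\delta\xi_{\tau,g,\bg}+\sum_{\bg'}\xi_{\tau,g,\bg'},
\]
where $\bg'$ runs over the extensions of $\bg$ by one generator $g_j\ni\tau_j$ with $j\notin I\cup\{1\}$. Separating the terms of $F'$ according to whether the first factor has degree $0$ or $1$, we get
\[
F'=\sum_{\tau,g,\bg}\Bigl(\int_{[\tau,\bg]}\xi_{\tau,g,\bg}+\int_{[\tau,g,\bg]}\delta\xi_{\tau,g,\bg}+\sum_{\bg'}\int_{[\tau,g,\bg]}\xi_{\tau,g,\bg'}\Bigr).
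\]
Apply Stokes' formula to the middle terms. The facets omitting $g$ cancel the first terms. The facets omitting an entry of $\bg$ cancel the last terms. Only the facets omitting $\tau$ remain, so
\[
F'=\sum_{g,\bg}\int_{[g,\bg]}\sum_\tau\xi_{\tau,g,\bg}.
\]
Fix $g$, $\bg$ and one top-dimensional simplex in the subdivision of $[g,\bg]$. On it, the integrand is a factor independent of $\tau$ times
\[
\sum_{\tau:\ \tau_1\in g,\ \tau_i\in g_i\ (i\in I)}\ \ \prod_{j\notin I\cup\{1\}}x^{(j)}_{\tau_j}(y_j).
\]
Here $x^{(j)}$ belongs to the $j$-th argument, and the vertices $y_j$ do not depend on $\tau$. By (Z3) there are $a_j\in\cZ$ with $x^{(j)}_{\tau_j}(y_j)=a_j(\tau_j)$ for all these $\tau$. Put $a_i=\mathbf 1_{g_i}$ for $i\in I$. The sum is then $F(\mathbf 1_g,a_2,\dots,a_D)=0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $R\ge2$ and $R/(R+1)\le c<1$. There is an infinite family of CSS LDPC codes whose connectivity graphs have separation profile $O(r^c)$, which have a transversal gate acting outside $\cK^{(R)}$, and whose distance is
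\[
d=\Omega\bigl(n^{c(1-(R-1)(1-c))}/\log^{R+1}n\bigr).
\]
\end{theorem}
\begin{proof}
The condition on $c$ is equivalent to $R\le p-1$. By Lemma~\ref{lem:gate}, the unitary $U|A\rangle=(-1)^{F'(A,\dots,A)}|A\rangle$ preserves $\cC_1$. It multiplies the logical basis state of $\hat a$ by $(-1)^{F(a,\dots,a)}$. Choose $a_i\in\cZ$, supported on block $i$, with $F(a_1,\dots,a_D)=1$. The nested commutator of $U$ with the logical $X$ operators $\hat a_1,\dots,\hat a_D$ acts as $-1$. For a gate in $\cK^{(R)}$, every $(R+1)$-fold commutator is $+1$. So $U$ acts outside $\cK^{(R)}$.

To make $U$ transversal, take each monomial $z_1\cdots z_D$ of $F'(A,\dots,A)$ and each nonempty $I\subseteq\{1,\dots,D\}$. Add a qubit in the state $|0\rangle$, and compute $z_I=\bigoplus_{i\in I}z_i$ into it. This is a CNOT circuit of bounded depth and bounded range in $K'$. The resulting code $\cC$ is thus CSS and LDPC, its generators have diameter $O(1)$ in $K'$, and it loses at most a constant factor in distance. The integer identity
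\[
2^{D-1}z_1\cdots z_D=\sum_{I\ne\emptyset}(-1)^{|I|-1}z_I
\]
shows that on $\cC$ the gate is a product of single-qubit phase rotations.

Next, let $H$ be a subgraph of the connectivity graph of $\cC$ with $r$ vertices. Replace its qubits by their positions, and its edges by paths of length $O(1)$ in $K'$. This gives a subgraph of $K'$ with $O(r)$ vertices. Weight each vertex by the number of qubits of $H$ placed there. By Lemmas~\ref{lem:subdivision} and~\ref{lem:weighted}, deleting a set $S$ of $O(r^c)$ vertices leaves components of weight at most $r/2$. The $O(r^c)$ qubits of $H$ within distance $O(1)$ of $S$ therefore form a separator of $H$.

Finally, $n=O(\ell^{p/c})$, and Lemma~\ref{lem:distance} gives
\[
d=\Omega(\ell N/\log^RN)=\Omega(\ell^{p-R+1}/\log^{R+1}N).
\]
Since $N\le n$ and $e(c,R)=c(p-R+1)/p$, the claimed distance follows.
\end{proof}

\section{Conclusions}

For LDPC codes with separation profile $O(r^c)$, a transversal gate outside level $R$ limits the distance exponent to $c(1-(R-1)(1-c))$ when $2\le R\le1/(1-c)$. For larger $R$ it forces bounded distance. When $c\ge R/(R+1)$ the exponent is attained, and it is strictly larger than the one that Euclidean locality allows. Several questions remain.
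\begin{enumerate}
\item What is the optimal exponent for $R=\lfloor1/(1-c)\rfloor$? For instance, can a code with profile $O(\sqrt r)$ and a transversal non-Clifford gate have distance close to $n^{1/4}$?
\item Can the factor $n^\varepsilon$ be removed from Theorem~\ref{thm:upper}?
\item Does Theorem~\ref{thm:upper} hold for transversal gates without a bound on the degree?
\item What is the optimal tradeoff if many independent logical non-Clifford gates are required?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{Awe} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM} 32, 1985.
\bibitem{BGKL} N. Baspin, V. Guruswami, A. Krishna and R. Li. Improved rate-distance trade-offs for quantum codes with restricted connectivity. arXiv:2307.03283.
\bibitem{BK} N. Baspin and A. Krishna. Connectivity constrains quantum codes. \emph{Quantum} 6, 711, 2022. arXiv:2106.00765.
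\bibitem{BST} I. Benjamini, O. Schramm and \'A. Tim\'ar. On the separation profile of infinite graphs. \emph{Groups Geom. Dyn.} 6, 2012.
\bibitem{BrK} S. Bravyi and R. K\"onig. Classification of topologically protected gates for local stabilizer codes. \emph{Phys. Rev. Lett.} 110, 170503, 2013.
\bibitem{BT} S. Bravyi and B. Terhal. A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes. \emph{New J. Phys.} 11, 043029, 2009.
\bibitem{BDET} N. P. Breuckmann, M. Davydova, J. N. Eberhardt and N. Tantivasadakarn. Cups and gates I: Cohomology invariants and logical quantum operations. arXiv:2410.16250.
\bibitem{BDLM} N. Brodskiy, J. Dydak, M. Levin and A. Mitra. A Hurewicz theorem for the Assouad--Nagata dimension. \emph{J. London Math. Soc.} 77, 2008.
\bibitem{DN} Z. Dvo\v r\'ak and S. Norin. Strongly sublinear separators and polynomial expansion. \emph{SIAM J. Discrete Math.} 30, 2016.
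\bibitem{EG} H. Edelsbrunner and D. R. Grayson. Edgewise subdivision of a simplex. \emph{Discrete Comput. Geom.} 24, 2000.
\bibitem{LR} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46, 1999.
\bibitem{LLL} Y. Li, Z. Li and Z.-W. Liu. Transversal non-Clifford gates on almost-good quantum LDPC and quantum locally testable codes. arXiv:2604.01874, revised version.
\bibitem{LWH} T.-C. Lin, A. Wills and M.-H. Hsieh. Geometrically local quantum and classical codes from subdivision. arXiv:2309.16104.
\bibitem{LD} Y. Lu and X. Ding. Saturating intrinsic geometry constraints of quantum codes. arXiv:2612.02388.
\bibitem{LFL} Y. Lu, E. X. Fu and Z.-W. Liu. Intrinsic locality dimension of quantum codes. arXiv:2605.31441.
\bibitem{Pap} P. Papasoglu. Polynomial growth and asymptotic dimension. \emph{Israel J. Math.} 255, 2023.
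\bibitem{PY} F. Pastawski and B. Yoshida. Fault-tolerant logical gates in quantum error-correcting codes. \emph{Phys. Rev. A} 91, 012305, 2015.
\bibitem{Por} E. Portnoy. Local quantum codes from subdivided manifolds. arXiv:2303.06755.
\bibitem{US} A. \"Ung\"or and A. Sheffer. Pitching tents in space-time: mesh generation for discontinuous Galerkin method. \emph{Int. J. Found. Comput. Sci.} 13, 2002.
\bibitem{WB} D. J. Williamson and N. Baspin. Layer codes. \emph{Nat. Commun.} 15, 2024.
\end{thebibliography}

\end{document}
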